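# MINIMAX ESTIMATION OF THE CONTINUOUS PART OF A MIXED MEASURE WITH AN UNKNOWN ALGEBRAIC SINGULAR PART

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We estimate the density $f$ from $n$ independent observations of a probability measure

$$d\mu=f(z)\,dz+d\nu,\qquad z\in\mathbb R^d,\quad d\ge2, \tag{1}$$

where $\nu$ is a singular measure of arbitrary mass. The leading example consists of jump points and of measures on polynomial graphs:

$$\nu=\sum_{j=1}^{q}a_j\delta_{w_j}+\sum_{i=1}^{q'}\int_{\mathbb R^{d-1}}\varphi_i(u)\,\delta_{(u,p_i(u))}\,du . \tag{2}$$

Here the $w_j$ are distinct points, $a_j>0$, and the $\varphi_i$ are nonnegative integrable functions. The $p_i$ are distinct polynomials of degree at most $r\ge1$, so each has $k=\binom{r+d-1}{d-1}$ coefficients.

Lines in the plane ($d=2$, $r=1$) were studied in (Sabre, 2003). There $q$, $q'$ and the lines are known, and the jump points are known or confined to small known blocks. Theorems 2.1–2.3 of that paper give consistency at every point, with bias and variance bounds corresponding to the rate $n^{-1/3}$ for twice differentiable $f$. The method is intended for small $q$ and $q'$. In the example given there, the jumps come from galleries in a soil and the lines from the passage of tractors. Such features may well be numerous and unrecorded.

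Our goal is the exact order of the error when the singular components are unknown and their number grows with $n$. Let $f$ belong to a known Hölder ball of smoothness $\beta$, and put

$$\Psi_n(\varepsilon)=n^{-\beta/(2\beta+d)}+\min(1,\varepsilon)^{\beta/(\beta+d)} .$$

We prove two results on the minimax root mean square error at an arbitrary point, which may lie on the singular set.

First, let $\nu$ be any measure on a union of unknown algebraic hypersurfaces whose equations have at most $Q$ free coefficients in total. The minimax error is of order $\Psi_n(Q/n)$, for every $Q$.

Second, let $\nu$ have the form (2), with jump points in general position. The minimax error is of order $\Psi_n(\varepsilon_n)$, where

$$\varepsilon_n=\frac{q}{n\log n}+\frac{kq'}{n}\min\Big(1,\frac{k}{\log n}\Big). \tag{3}$$

The upper bound holds for every $k$. The lower bound holds for $k\le\log n$, and in the plane for $k$ up to a small power of $n$. In these ranges an unknown graph costs as much as $k^2/\log n$ outliers when $k\le\log n$, and as much as $k$ outliers when $k\geq\log n$. For lines in the plane, $\beta=2$ and jump points in general position, the rate $n^{-1/3}$ is attainable exactly when $q+q'=O(n^{1/3}\log n)$.

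The estimation of a continuous part goes back at least to (Akonom, 1978). The closest recent work is (Saha and Ramdas, 2025), where unknown atoms are handled by discarding repeated observations. This gives $L^1$ consistency, and the classical rate under a lower bound on the masses of the atoms. It does not apply to lines, on which no value is repeated. For an arbitrary contamination of mass $\varepsilon$, the univariate rate $\Psi_n(\varepsilon)$ is found in (Liu and Gao, 2019). That rate does not tend to zero when the mass is fixed.

Several of our tools are borrowed. Exact linear dependence is used to recognize a hidden subspace in (Hardt and Moitra, 2013). The gain of a logarithm for discrete measures comes from support size estimation (Valiant and Valiant, 2011), (Wu and Yang, 2019). From the latter we take the scheme of polynomial approximation and moment matching; see also (Lepski, Nemirovski and Spokoiny, 1999). We also use the classical approximation of a power by Müntz polynomials (DeVore and Lorentz, 1993, chapter 11), the convolution calculus of (Le Cam, 1960), and an identity of (Last and Penrose, 2011).

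The main new difficulty lies in the lower bound for graphs. Matching all moments, as for discrete measures, loses the dependence on $k$. We leave the moments of orders $3,\dots,k$ unmatched, and prove that the continuous part conceals the resulting correlations.

Section 2 defines the estimates and gives their rates (theorems 2.1 and 2.2). Section 3 gives the matching lower bounds (theorems 3.1 and 3.2). The proofs are in section 4.

## 2. WEIGHTED KERNEL ESTIMATES OF THE DENSITY

Notation: fix $\beta,H>0$ and put $\ell=\lceil\beta\rceil-1$. Let $\Sigma(\beta,H)$ be the set of $C^\ell$ functions $f:\mathbb R^d\to[0,H]$ whose partial derivatives of order $\ell$ are Hölder with exponent $\beta-\ell$ and constant $H$. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants depending only on $d,\beta,H$, and $n\ge n_0$. For a random variable, $\|X\|_2=(\mathrm E X^2)^{1/2}$.

The observations are $Z_1,\dots,Z_n$. Each has an unobserved label naming the component from which it was drawn. It is *regular* if it comes from $f$, and *singular* otherwise.

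Let $K$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\ell$. Put $h_j=2^{-j}$, $K_j=h_j^{-d}K(\cdot/h_j)$ for $j\geq0$, and $K_{-1}=0$. By Taylor's formula there is a constant $A$ such that

$$|K_j*f-f|\le Ah_j^\beta,\qquad |(K_j-K_{j-1})*f|\le Ah_j^\beta\qquad(j\ge0,\ f\in\Sigma(\beta,H)). \tag{4}$$

Let $J$ be the largest integer with $h_J\ge n^{-1/(2\beta+d)}$, and let $[t]_a=\max(-a,\min(t,a))$. With a weighted empirical measure $\hat\mu$ we associate the estimate

$$\mathcal T\hat\mu(z)=\sum_{j=0}^{J}\big[(K_j-K_{j-1})*\hat\mu(z)\big]_{Ah_j^\beta}. \tag{5}$$

This is the kernel analogue of projecting wavelet coefficients on a Hölder ball. It removes the need for a bandwidth depending on $\nu$.

### 2.1. *The estimation of $f$ when $\nu$ lies on algebraic sets*

Let $\mathcal A(Q)$ be the class of probability measures (1) with $f\in\Sigma(\beta,H)$ and $\nu$ carried by a finite union $\bigcup_i\{P_i=0\}$, where $P_i$ is a nonzero real polynomial with $m_i$ monomials and $\sum_i(m_i-1)\le Q$. There is no condition on the degrees, on the intersections of these sets, or on the way $\nu$ is spread over them. Every measure with $f\in\Sigma(\beta,H)$ and singular part (2) belongs to $\mathcal A(q+kq')$.

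For a space $V$ spanned by finitely many monomials and a finite set $T\subset\mathbb R^d$, let $I_V(T)$ be the space of polynomials of $V$ vanishing on $T$. We *delete* $Z_i$ if, for some $V$ and some $T\subset\{Z_j:j\ne i\}$, the space $I_V(T)$ is nonzero and all its members vanish at $Z_i$. Put

$$\hat f_n=\mathcal T\Big(\frac1n\sum_{Z_i\text{ not deleted}}\delta_{Z_i}\Big).$$

This estimate does not depend on $Q$.

**Theorem 2.1.** Let $\mu\in\mathcal A(Q)$. Almost surely, no regular observation is deleted and at most $Q$ singular observations are kept. Moreover,

$$\sup_{z\in\mathbb R^d}\|\hat f_n(z)-f(z)\|_2\le C\,\Psi_n(Q/n).$$

For a fixed measure (1)–(2), with no smoothness assumption on $f$, the observations kept are exactly the regular ones with probability at least $1-C_\mu e^{-c_\mu n}$, where $C_\mu,c_\mu>0$ depend on $\mu$.

*Remark 2.1.* By the last assertion, an ordinary kernel estimate built on the observations kept equals the one built on the regular observations, outside an event of exponentially small probability. The consistency at every point obtained in (Sabre, 2003) for uniformly continuous $f$ therefore needs no knowledge of the jumps or of the lines.

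### 2.2. *The estimation of $f$ when $\nu$ consists of jumps and graphs*

From now on a *graph* is the graph of a polynomial of degree at most $r$. Let $\mathcal G(q,q',r)$ be the class of probability measures (1)–(2) with $f\in\Sigma(\beta,H)$, at most $q$ jumps and at most $q'$ graphs, satisfying:

(G) No $w_j$ lies on the graph of one of the $p_i$, and no graph contains $k+1$ of the $w_j$.

This condition is empty when $q=0$, and it holds for Lebesgue almost every choice of the jump points.

Deletion misses the graphs that carry at most $k$ observations. We compensate for them by giving signed weights to the observations on the other graphs.

**Lemma 2.1.** Let $\kappa\ge1$ and $M\ge2\kappa+1$ be integers, and let $\eta=\kappa(\kappa+1)/(M(M-1))$. There are real numbers $g_\kappa(1),\dots,g_\kappa(M)$, bounded in modulus by $28^M$, with $g_\kappa(t)=1$ for $t\le\kappa$ and $g_\kappa(M)=0$, such that

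$$P_\kappa(s)=\sum_{t=1}^Mg_\kappa(t)\binom{M-1}{t-1}s^{t-1}(1-s)^{M-t}$$

satisfies $s|P_\kappa(s)|\le2\eta(1-s)$ on $[0,1]$.

Take $M=\lfloor\beta\log n/(8(2\beta+d))\rfloor$, $n_1=\lfloor n/M\rfloor$ and $n'=Mn_1$. Divide the first $n'$ observations into $M$ blocks of size $n_1$, and ignore the rest. A graph is *detected* if it contains $k+1$ distinct sample points, any $k$ of which determine it uniquely. The weight $\omega_i$ of $Z_i$ is defined as follows.

- If $Z_i$ lies on a detected graph, let $t$ be the number of blocks having an observation on this graph. Put $\omega_i=g_k(t)$ if $M\ge2k+1$, and $\omega_i=0$ otherwise. The graph will be seen to be almost surely unique.
- If $Z_i$ lies on no detected graph, let $t$ be the number of blocks containing the value $Z_i$, and put $\omega_i=g_1(t)$.

The second estimate is

$$\tilde f_n=\mathcal T\Big(\frac1{n'}\sum_{i\le n'}\omega_i\delta_{Z_i}\Big).$$

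It depends on $r$, but not on $q$ or $q'$.

**Theorem 2.2.** For all $q,q'\ge0$, $r\ge1$ and $\mu\in\mathcal G(q,q',r)$, with $\varepsilon_n$ given by (3),

$$\sup_{z\in\mathbb R^d}\|\tilde f_n(z)-f(z)\|_2\le C\,\Psi_n(\varepsilon_n).$$

## 3. THE OPTIMALITY OF THE RATES

Fix any $z\in\mathbb R^d$. For a class $\mathcal M$ of measures, let

$$R_n(\mathcal M)=\inf_{\hat t}\ \sup_{\mu\in\mathcal M}\|\hat t-f(z)\|_2,$$

where the infimum is over all estimates based on $Z_1,\dots,Z_n$.

**Theorem 3.1.** Suppose that $k\le\log n$, or that $d=2$ and $k\le n^{\beta/(30(\beta+1))}$. Then, for all $q,q'\ge0$,

$$c\,\Psi_n(\varepsilon_n)\le R_n(\mathcal G(q,q',r))\le C\,\Psi_n(\varepsilon_n).$$

The constants do not depend on $k$. Taking $k$ of order $\log n$, we shall deduce that deletion is already optimal on the larger class.

**Theorem 3.2.** For all $Q\ge0$,

$$c\,\Psi_n(Q/n)\le R_n(\mathcal A(Q))\le C\,\Psi_n(Q/n).$$

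In particular, uniformly consistent estimation over $\mathcal A(Q_n)$ is possible if and only if $Q_n=o(n)$.

*Remark 3.1.* For jumps and lines in the plane, with $\beta=2$ and under (G), the minimax error is of order

$$n^{-1/3}+\min\Big(1,\frac{q+q'}{n\log n}\Big)^{1/2}.$$

Uniform consistency is then possible if and only if $q+q'=o(n\log n)$. Without (G) the lower bound remains valid, and theorem 2.1 gives the upper bound with $n$ in place of $n\log n$. We do not know whether (G) is needed to gain the logarithm.

*Remark 3.2.* Both estimates use exact algebraic relations between observations. We make no claim about rounded data or computational cost. The sharpness of theorem 2.2 outside the ranges of $k$ in theorem 3.1 is left open.

## 4. PROOFS

### 4.1. *Proof of theorem 2.1*

**Lemma 4.1.** Let $f\in\Sigma(\beta,H)$, $n/2\le n'\le n$, and $\hat\mu=\mu^\circ+\rho$, where $\mu^\circ=\frac1{n'}\sum_{i\le n',\,Z_i\text{ regular}}\delta_{Z_i}$. Suppose that $\|\int\phi\,d\rho\|_2\le\varepsilon$ for every Borel function with $|\phi|\le1$. Then $\|\mathcal T\hat\mu(z)-f(z)\|_2\le C\Psi_n(\varepsilon)$ for all $z$.

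*Proof.* The variable $(K_j-K_{j-1})*\mu^\circ(z)$ has mean $(K_j-K_{j-1})*f(z)$ and variance at most $C/(nh_j^d)$. By (4), this mean lies in the truncation interval. Since truncation is 1-Lipschitz, the $j$-th term of (5) differs from this mean, in the norm $\|\cdot\|_2$, by at most

$$C(nh_j^d)^{-1/2}+C\min(h_j^\beta,\varepsilon h_j^{-d}).$$

The first terms sum to at most $Cn^{-\beta/(2\beta+d)}$, and $|K_J*f-f|$ has the same bound. Splitting the sum of the second terms at $h_j=\varepsilon^{1/(\beta+d)}$ bounds it by $C\min(1,\varepsilon)^{\beta/(\beta+d)}$. ∎

Given the other observations, the values at which $Z_i$ would be deleted lie in countably many zero sets of nonzero polynomials. They form a Lebesgue null set, so a regular observation is almost surely kept.

Let $P$ have $m$ monomials, and let $V$ be their span. Evaluations at points of $\{P=0\}$ are linear forms on $V$ that annihilate $P$, so they lie in a space of dimension $m-1$. Among any $m$ observations on $\{P=0\}$, the evaluation at one of them is thus a linear combination of the evaluations at the others. Let $T$ be the set of these others. Since $P\in I_V(T)$, that observation is deleted. Hence at most $m-1$ observations on $\{P=0\}$ are kept. Summing over the $P_i$, we see that lemma 4.1 applies with $\varepsilon=Q/n$.

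Now let $\nu$ have the form (2). If a jump point is observed at least twice, all its copies are deleted: take for $V$ the span of $1$ and of the first coordinate. Next, $k$ independent points with a density on $\mathbb R^{d-1}$ are almost surely unisolvent for polynomials of degree at most $r$, because the interpolation determinant is a nonzero polynomial. Write $z=(u,y)$, and let $V$ be spanned by $y$ and the $u^\alpha$ with $|\alpha|\le r$. If $T$ consists of $k$ observations from the $i$-th graph, then $I_V(T)$ is almost surely spanned by $y-p_i(u)$. So all observations from this graph are deleted as soon as there are $k+1$ of them. Finally, each of the finitely many components of positive mass yields at least $k+1$ observations, except with exponentially small probability. ∎

### 4.2. *Proof of lemma 2.1*

Put

$$B(\zeta)=\prod_{\lambda=\kappa+1}^{M-1}\frac{\lambda-\zeta}{\lambda+\zeta}.$$

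Then $|B|=1$ on the imaginary axis and $B(1)=\eta\le1/3$. For $1\le j\le\kappa$ we have $0<B(j)\le\eta^j$, because $\operatorname{artanh}(j/\lambda)\ge j\operatorname{artanh}(1/\lambda)$. For $0<s\le1$ define

$$E_j(s)=\frac1{2\pi}\int_{\mathbb R}\frac{B(j)}{B(iy)}\,\frac{2j\,s^{iy}}{j^2+y^2}\,dy .$$

Clearly $|E_j(s)|\le\eta^j$. Closing the contour in the right half-plane of $\zeta=iy$ shows that $E_j(s)$ is $s^j$ plus a real linear combination of $s^{\kappa+1},\dots,s^{M-1}$. Therefore

$$P_\kappa(s)=\frac{1-s}{s}\sum_{j=1}^\kappa E_j(s)$$

is a polynomial of degree at most $M-1$, with $P_\kappa(s)=1+O(s^\kappa)$ at zero, $P_\kappa(1)=0$, and $s|P_\kappa(s)|\le2\eta(1-s)$.

Its coefficients $g_\kappa(t)$ in the Bernstein basis are given by

$$\sum_{t=1}^Mg_\kappa(t)\binom{M-1}{t-1}x^{t-1}=(1+x)^{M-1}P_\kappa\Big(\frac x{1+x}\Big). \tag{6}$$

Thus $g_\kappa(t)=1$ for $t\le\kappa$, and $g_\kappa(M)=0$. The polynomial (6) is bounded by $4^M$ on $[1,3]$. By Bernstein's growth inequality, a polynomial of degree at most $M$ bounded by 1 on $[-1,1]$ is bounded by $(|\zeta|+\sqrt{|\zeta|^2+1})^M$ at any complex $\zeta$. Taking $\zeta=x-2$, we find that (6) is bounded by $28^M$ on $|x|=1$. Cauchy's inequality completes the proof. ∎

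### 4.3. *Proof of theorem 2.2*

*a) The weights.* Condition on the labels and fix $k+1$ observations. Suppose that one of them does not come from a jump, and that the other $k$ determine a graph. Given those $k$, the remaining one falls on this graph with probability zero, unless it is the graph from which it was drawn. By (G), the $k+1$ points that detect a graph cannot all be jump points. So every detected graph is almost surely the graph of some $p_i$.

Again by (G), the observations lying on the graph of $p_i$ are almost surely those drawn from it. By unisolvence, this graph is detected exactly when there are more than $k$ of them. In particular, regular observations have weight $g_1(1)=1$.

For a singular component $v$, let $T_v$ be the number of blocks in which it occurs. Put $\kappa=1$ for a jump and $\kappa=k$ for a graph. If $M\ge2\kappa+1$, every observation from $v$ has weight $g_\kappa(T_v)$. This includes an undetected graph, for which the weight is 1 and $T_v\le k$.

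If $M<2k+1$, the total weight of the observations from graphs is at most $kq'$. As $k\ge c\log n$ in this case, $kq'/n'\le C\varepsilon_n$. It remains to bound, for $|\phi|\le1$,

$$S=\sum_v g_\kappa(T_v)\sum_{Z_i\text{ from }v}\phi(Z_i),$$

where $v$ runs over the singular components with $M\ge2\kappa+1$.

*b) The mean.* Let $v$ have measure $\nu_v$ and mass $p$, and put $s=1-(1-p)^{n_1}$. Given that $Z_i$ comes from $v$, the variable $T_v-1$ is binomial with parameters $(M-1,s)$ and is independent of $Z_i$. Hence $v$ contributes $P_\kappa(s)\int\phi\,d\nu_v$ to $\mathrm ES/n'$. This is zero if $p=1$. Otherwise $n_1p\le(1-p)^{-n_1}-1=s/(1-s)$, and lemma 2.1 gives

$$p|P_\kappa(s)|\le\frac{2\eta}{n_1}\le\frac{C\kappa^2}{n\log n}.$$

Since $\kappa\le M\le\log n$, it follows that $|\mathrm ES|/n'\le C\varepsilon_n$.

*c) The variance.* Let $S^{(i)}$ be the same sum with the $i$-th labelled observation removed. The Efron–Stein inequality gives $\operatorname{Var}S\le\sum_i\mathrm E(S-S^{(i)})^2$. Let $N_v$ be the number of observations from $v$. If $Z_i$ comes from $v$, then $|S-S^{(i)}|\le2\cdot28^MN_v$. Since $g_\kappa(M)=0$, the difference vanishes unless some block has at most one observation from $v$.

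For a given block this has probability at most $e(1+n_1p)e^{-n_1p}$. The count $N'$ in the other blocks is independent of that block, and $\mathrm E(1+N')^3\le C(1+Mn_1p)^3$. Summing over the blocks and the components, and using the choice of $M$, we get

$$\operatorname{Var}S\le CM^428^{2M}(q+q')\le C\,\frac{q+q'}{\log n}\,n^{\beta/(2\beta+d)} .$$

Consequently

$$\frac{\sqrt{\operatorname{Var}S}}{n'}\le C\frac{q+q'}{n\log n}+Cn^{-(\beta+d)/(2\beta+d)}.$$

Lemma 4.1 applies with $\varepsilon=C\varepsilon_n+Cn^{-(\beta+d)/(2\beta+d)}$, and $\Psi_n(\varepsilon)\le C\Psi_n(\varepsilon_n)$. ∎

### 4.4. *Proof of theorem 3.1*

Only the lower bound remains to be proved. The class is invariant under translations, so we take $z=0$. All limits below are uniform in $q$, $q'$ and $k$.

Fix a smooth probability density $f_*\in\Sigma(\beta,H/2)$ with $f_*\ge c$ on $[-4,4]^d$. It is obtained by dilating a smooth compactly supported density that is positive at 0.

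The bound $R_n\ge cn^{-\beta/(2\beta+d)}$ is the usual two-point bound (Tsybakov, 2009, chapter 2). Take $\nu=0$ and $h=n^{-1/(2\beta+d)}$, and compare $f_*$ with $f_*+ch^\beta\phi(\cdot/h)$, where $\phi$ is smooth, is supported in $[-1,1]^d$, has integral zero and satisfies $\phi(0)=1$. The $\chi^2$ divergence is $O(1/n)$.

Since $\Psi_n$ is subadditive, it is enough to treat $\mathcal G(q,0,r)$ and $\mathcal G(0,q',r)$ separately. Steps a)–c) give a general construction, and steps d) and e) apply it. Put $L=\lceil20\log n\rceil$, and let $\kappa$ be an integer with $1\le\kappa\le\log n$.

*a) A measure with vanishing moments.* Put $\eta=\kappa^2/L^2$. We construct a signed measure $\sigma$ on $(0,1]$, of total variation at most 1, such that

$$\int s^jd\sigma=0\ \text{ for } j=2\text{ and for }\kappa<j\le L,\qquad c\eta\le\int s\,d\sigma\le\int s\,d|\sigma|\le C\eta. \tag{7}$$

Let

$$B(\zeta)=\prod_{\lambda=\kappa+1}^{L}\frac{\lambda-\zeta}{\lambda+\zeta},\qquad G(\zeta)=\frac{2-\zeta}{(2+\zeta)^6}B(\zeta).$$

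By partial fractions, $G(\zeta)=\int_0^\infty e^{-\zeta t}v(t)\,dt$ for $\operatorname{Re}\zeta>-2$, with $v$ real. We have $B(1)=\kappa(\kappa+1)/(L(L+1))\geq\eta$. Comparing factor by factor gives $|B(-1+iy)|\le1/B(1)$. By telescoping,

$$|B(2+iy)|^2=\frac{\prod_{a=\kappa-1}^{\kappa+2}(a^2+y^2)}{\prod_{a=L-1}^{L+2}(a^2+y^2)}\le C\eta^4(1+|y|)^8 .$$

Plancherel's theorem on the lines $\operatorname{Re}\zeta=-1$ and $\operatorname{Re}\zeta=2$ now gives, with $x=t-\log(1/\eta)$,

$$\int(e^{2x}+e^{-4x})v(t)^2dt\le C.$$

By the Cauchy–Schwarz inequality, $\int(1+e^{-x})|v(t)|\,dt\le C_0$ for a constant $C_0$. Let $\sigma$ be the image of $C_0^{-1}v(t)\,dt$ under $s=e^{-t}=\eta e^{-x}$. Its $j$-th moment is $G(j)/C_0$, and (7) follows.

*b) Two priors.* Let $m>0$ be such that $\varepsilon=m\kappa^2/(n\log n)\le1$. We aim at the bound $c\,\varepsilon^{\beta/(\beta+d)}$. In view of the two-point bound we may assume $\varepsilon\ge n^{-(\beta+d)/(2\beta+d)}$. Put $h=\varepsilon^{1/(\beta+d)}$ and $N=nh^d$. Then

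$$n^{2\beta/(2\beta+d)}\le N\le n,\qquad n^{\beta/(2\beta+d)}/\log n\le m\le N\log n. \tag{8}$$

Let $\gamma_0$ be a random probability measure on $[-1,1]^d$ with the following property, to be checked in d) and e).

(D) For $3\le j\le\kappa$, the measure $\mathrm E\gamma_0^{\otimes j}$ is the sum of a positive measure of mass at most $C^jN^{-6/5}$ and of a measure with a density $\rho_j$ satisfying $\int\rho_j^2\le C^jN^{7j/10-6/5}$.

Fix a smooth density $\psi_0$ supported in $[-3,3]^d$ and positive on $[-1,1]^d$. Translate $\gamma_0$ by an independent vector $U$ with density $\psi_0$, and then apply the map $z\mapsto hz$. Call the result $\gamma$. The measure $\mathrm E\gamma$ has density $\psi_h=h^{-d}\psi(\cdot/h)$, where $\psi=\psi_0*\mathrm E\gamma_0$. We have $\psi(0)\ge c$, and each derivative of $\psi$ is bounded independently of $\gamma_0$.

Let $W=c_1\log n$, where $c_1\le1$ is a small constant. Let $\pi_1$ and $\pi_0$ be the images of $m\sigma^+$ and $m\sigma^-$ under $s\mapsto Ws$, and put $\tau_\theta=\int x\,d\pi_\theta(x)$. By (7),

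$$\tau_0+\tau_1\le Cc_1n\varepsilon,\qquad \tau_1-\tau_0\ge cc_1n\varepsilon. \tag{9}$$

For $\theta\in\{0,1\}$, let $(x_l,\gamma^{(l)})$ be the points of a Poisson process with intensity $\pi_\theta\otimes\operatorname{law}(\gamma)$. Define

$$\Lambda_\theta=(2nf_*+\tau_{1-\theta}\psi_h)\,dz+\sum_lx_l\gamma^{(l)},\qquad \mu_\theta=\Lambda_\theta/|\Lambda_\theta|,$$

where $|\cdot|$ denotes total mass. We call the $\gamma^{(l)}$ the *pieces*. They will be singular in all our applications, and by (8) there are at most $2m$ of them with probability tending to one.

Since $|\Lambda_\theta|\ge2n$ and $\varepsilon h^{-d}=h^\beta$, (9) shows that the density $f_\theta=(2nf_*+\tau_{1-\theta}\psi_h)/|\Lambda_\theta|$ belongs to $\Sigma(\beta,H)$ if $c_1$ is small. For both values of $\theta$, the mass $|\Lambda_\theta|$ has mean $2n+\tau_0+\tau_1\le3n$ and variance at most $W\tau_\theta\le n\log n$. Thus, with probability tending to one,

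$$|f_\theta(0)-t_\theta|\le Cn^{-1/2}\log n=o(h^\beta),\qquad t_\theta=\frac{2nf_*(0)+\tau_{1-\theta}\psi_h(0)}{2n+\tau_0+\tau_1}. \tag{10}$$

Moreover $t_0-t_1\ge cc_1h^\beta$ by (9).

*c) The priors cannot be distinguished.* Let $\mathbf P_\theta$ be the unconditional law of a point process which, given $\Lambda_\theta$, is Poisson with intensity $\Lambda_\theta$. We prove that $\|\mathbf P_1-\mathbf P_0\|\to0$ in total variation.

The finite signed measures on the space of finite point configurations form a commutative Banach algebra. The product is convolution under superposition, and the unit $\mathbf1$ is the Dirac mass at the empty configuration. Regard a finite measure $\lambda$ on $\mathbb R^d$ as a measure on one-point configurations, and put $\bar\lambda=\lambda-|\lambda|\mathbf1$. Then $\exp\bar\lambda$ is the Poisson law with intensity $\lambda$. Writing $\mathbf P_*$ for the Poisson law with intensity $\lambda_*=2nf_*\,dz$, we have

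$$\mathbf P_\theta=\mathbf P_*\exp\Gamma_\theta,\qquad \Gamma_\theta=\tau_{1-\theta}\,\mathrm E\bar\gamma+\int\big(\mathrm E\exp(x\bar\gamma)-\mathbf1\big)\,d\pi_\theta(x).$$

For $0\le t\le1$, $\exp((1-t)\Gamma_0+t\Gamma_1)$ is a compound Poisson law and so has norm one. Differentiating in $t$ gives $\|\mathbf P_1-\mathbf P_0\|\le\|\mathbf P_*(\Gamma_1-\Gamma_0)\|$.

Expand $\exp(x\bar\gamma)$ in powers of $x$. The terms of order one in $\Gamma_1-\Gamma_0$ cancel. By (7) and $\|\bar\gamma\|\le2$,

$$\|\mathbf P_1-\mathbf P_0\|\le m\sum_{j=3}^{\kappa}\frac{W^j}{j!}\|\mathbf P_*\mathrm E(\bar\gamma^{\,j})\|+m\sum_{j>L}\frac{(2W)^j}{j!}. \tag{11}$$

The last term tends to zero, because $(2W)^j/j!\le e^{-j}$ for $j>L$.

Let $F$ be a measurable function of configurations with $|F|\le1$, let $\Pi$ have law $\mathbf P_*$, and put

$$T_jF(z_1,\dots,z_j)=\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\,\mathrm EF\Big(\Pi+\sum_{a\in I}\delta_{z_a}\Big).$$

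The integral of $F$ against $\mathbf P_*\mathrm E(\bar\gamma^{\,j})$ equals $\int T_jF\,d(\mathrm E\gamma^{\otimes j})$, and $|T_jF|\le2^j$. Theorem 1.1 of (Last and Penrose, 2011) states that

$$\operatorname{Var}F(\Pi)=\sum_{j\ge1}\frac1{j!}\int(T_jF)^2\,d\lambda_*^{\otimes j}.$$

In particular, the Lebesgue integral of $(T_jF)^2$ over $([-4,4]^d)^j$ is at most $j!\,(cn)^{-j}$.

The random translation preserves both bounds in (D), by convexity of the $L^2$ norm. The scaling by $h$ multiplies $\int\rho_j^2$ by $h^{-dj}$. We use $|T_jF|\le2^j$ on the first part of the decomposition and the Cauchy–Schwarz inequality on the second. This gives

$$\|\mathbf P_*\mathrm E(\bar\gamma^{\,j})\|\le C^jN^{-6/5}+C^j\sqrt{j!}\,N^{-3j/20-3/5}.$$

By (8), the first term of (11) is therefore at most

$$N\log n\,\big(e^{CW}N^{-6/5}+CW^3N^{-21/20}\big),$$

which tends to zero if $c_1$ is small enough.

The point process has at least $n$ points with probability tending to one. Given $\Lambda_\theta$ and this event, $n$ points drawn from it without replacement form an independent sample from $\mu_\theta$. Hence $\|\mathrm E\mu_0^{\otimes n}-\mathrm E\mu_1^{\otimes n}\|\to0$.

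Any estimate yields a test of $\theta$ by comparison with $(t_0+t_1)/2$, and the two error probabilities of this test sum to at least $1-o(1)$. By (10), if both $\mu_\theta$ belong to a class $\mathcal M$ with probability tending to one, then

$$R_n(\mathcal M)\ge ch^\beta=c\,\varepsilon^{\beta/(\beta+d)}. \tag{12}$$

*d) Jumps, and graphs with $k\le\log n$.* For jumps take $\kappa=1$, $\gamma_0=\delta_0$ and $m=\min(q/2,n\log n)$. Property (D) is empty. The jump points are independent and have a density, so (G) holds almost surely. Thus (12) gives the bound for $\mathcal G(q,0,r)$, whatever $r$ is.

For graphs take $\kappa=k$ and $m=\min(q'/2,\,n\log n/k^2)$. Fix a smooth density $\varphi$ supported in $[-\frac12,\frac12]^{d-1}$. Let

$$p(u)=\sum_{|\alpha|\le r}\xi_\alpha u^\alpha,$$

where the $\xi_\alpha$ are independent and uniform on $[-2^{-d},2^{-d}]$. Then $|p|\le1$ on the support of $\varphi$. Let $\gamma_0$ be the image of $\varphi(u)\,du$ under $u\mapsto(u,p(u))$. It remains to check (D).

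Let $3\le j\le k$, and let $u_1,\dots,u_j$ be independent with density $\varphi$. Choose $j$ monomials of smallest degrees, and let $\Delta$ be the determinant of their values at these points. We claim that

$$\mathrm E|\Delta|^{-9/(5j)}\le C^j. \tag{13}$$

If $d=2$, then $\Delta$ is a Vandermonde determinant. The inequality of arithmetic and geometric means gives

$$|\Delta|^{-9/(5j)}\le\frac1j\sum_{a=1}^j\prod_{b\ne a}|u_a-u_b|^{-9/10}.$$

Given $u_a$, the $a$-th product has mean at most $C^{j-1}$, which proves (13).

If $d\ge3$, there are at least $2t+1$ monomials of degree at most $t$, so the chosen ones have degree at most $j/2$. Arrange them in increasing lexicographic order. Let $\Delta_a$ be the leading minor of order $a$, which is almost surely nonzero, and let $\Delta_0=1$. As a function of $u_a$, the ratio $\Delta_a/\Delta_{a-1}$ is a polynomial whose lexicographically leading term is the $a$-th monomial, with coefficient one.

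A monic polynomial $P$ in one variable, of degree $t\le j/2$, satisfies

$$\int_{-1/2}^{1/2}|P(x)|^{-9/(5j)}dx\le\sup_{\zeta\in\mathbb C}\int_{-1/2}^{1/2}|x-\zeta|^{-9t/(5j)}dx\le20,$$

by factorization and Hölder's inequality. Apply this to the coordinates of $u_a$ in turn, each time factoring out the leading coefficient. We find that $|\Delta_a/\Delta_{a-1}|^{-9/(5j)}$ has conditional mean at most $20^{d-1}\sup\varphi$, given $u_1,\dots,u_{a-1}$. Successive conditioning proves (13).

Now split $\mathrm E\gamma_0^{\otimes j}$ according to whether $|\Delta|<N^{-2j/3}$ or not. By (13) and Markov's inequality, the first part has mass at most $C^jN^{-6/5}$. Given the $u_a$, the vector $(p(u_a))_{a\le j}$ has a density bounded by $C^j/|\Delta|$, as one sees by conditioning on the coefficients of the other monomials. The second part therefore has a density $\rho_j$ with

$$\int\rho_j^2\le C^j\,\mathrm E\big(|\Delta|^{-1};\,|\Delta|\ge N^{-2j/3}\big)\le C^jN^{2j/3-6/5}. \tag{14}$$

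So (D) holds, and (12) gives the bound for $\mathcal G(0,q',r)$.

*e) Plane curves with $\log n<k\le n^{\beta/(30(\beta+1))}$.* Put $\kappa=\lfloor\log n\rfloor$. If $k\le35L$, it suffices to apply d) to the subclass $\mathcal G(0,q',\kappa-1)$. Otherwise we use many narrow pieces and glue them into $q'$ curves.

Let $b\ge7$ be the largest odd integer not exceeding $k/(5L)$, and put $D=b/7$, which is of order $k/\log n$. Take the random measure of d) with $\kappa$ coefficients, and let $\gamma_0$ be its image under $(t,y)\mapsto(t/D,y)$. Put

$$m=\min(c_2Dq',\ n\log n/\kappa^2),$$

with $c_2\le1$ a small constant. Then $\varepsilon$ is of order $\min(1,kq'/n)$. The compression multiplies (14) by $D^j$, and $D\le k\le N^{1/30}$ by (8). So (D) holds, and $\|\mathbf P_1-\mathbf P_0\|\to0$.

We shall modify $\Lambda_\theta$ so that $\mu_\theta\in\mathcal G(0,q',r)$ with probability tending to one. The modification will leave $f_\theta$ unchanged and alter $\mathbf P_\theta$ by $o(1)$, so that (12) still follows. We work in the coordinates before scaling by $h$. The $l$-th piece, with translation $(U_{l1},U_{l2})$, lies on

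$$y=p_l(t_l)=U_{l2}+\sum_{i<\kappa}\xi_{li}t_l^i,\qquad t_l=D(u-U_{l1})\in[-\tfrac12,\tfrac12].$$

*Grouping the pieces.* Cover $[-3,3]$ by consecutive intervals of length $1/D$. The number of the $U_{l1}$ in each interval is Poisson with mean at most $Cm/D\le q'/100$, if $c_2$ is small. By (8), $q'\ge m/D\ge n^c$. Hence, with probability tending to one, every interval contains at most $q'/10$ of them. Classify the pieces by the index of their interval modulo 10 and by the rank of $U_{l1}$ within that interval. This gives at most $q'$ families, and within a family the $U_{l1}$ are at least $9/D$ apart.

*Gluing a family.* Since $b$ is odd, $S(t)=\sin(b\arcsin(t/b))/t$ is a polynomial of degree $b-1$. It satisfies $|S(t)|\le\min(1,1/|t|)$ for $|t|\le b$, and $S(t)^2\ge(\sin t/t)^2\ge0.9$ for $|t|\le\frac12$. Put

$$\chi=\sum_{i=L}^{2L}\binom{2L}iS^{2i}(1-S^2)^{2L-i}.$$

On $[-b,b]$ we have $0\le\chi\le(4S^2)^L$ and $0\le1-\chi\le(4(1-S^2))^L$. Therefore

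$$|1-\chi(t)|\le2^{-L}\quad(|t|\le\tfrac12),\qquad |\chi(t)|\le(2|t|)^{-L}\quad(8\le|t|\le b). \tag{15}$$

Move each piece vertically onto the graph of $\sum_l\chi(t_l)p_l(t_l)$, where the sum is over its family. This polynomial in $u$ has degree at most $4L(b-1)+\kappa-1\le k-1=r$. The modified measure $\mu_\theta$ thus belongs to $\mathcal G(0,q',r)$. Above one piece, the other members of its family have $8\le|t_l|\le b$. By (15), when there are at most $2m$ pieces, no point moves by more than $n^22^{-L}$.

*Comparing the laws.* Couple the point processes before and after the modification so that they share the regular points and the abscissas of the singular points. With probability tending to one, the following holds for every piece: it carries at most $\kappa$ points, and their local abscissas $t^{(a)}$ satisfy

$$\prod_{a'\ne a}|t^{(a)}-t^{(a')}|^{-1}\le n^4\quad\text{for every }a. \tag{16}$$

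Indeed, the expected number of pieces with more than $\kappa$ points is at most $m(eW/\kappa)^\kappa$. By the Mecke formula and Markov's inequality with exponent $1/2$, the expected number of points violating (16) is at most $mWe^{CW}n^{-2}$. Both bounds tend to zero if $c_1$ is small.

None of these events involves the vector $\xi=(\xi_{li})$. Condition on all the other variables, and suppose that the events hold. Then $\xi$ is uniform on a cube $\mathcal C$ of side $1/2$, centred at 0, whose dimension is at most $n^2$.

Before the modification, the vector of ordinates of the singular points is $y_0+\mathsf V\xi$, where $y_0$ is fixed and $\mathsf V$ is block diagonal with Vandermonde blocks. By Lagrange interpolation and (16), $\mathsf V$ has a right inverse $\mathsf V^+$ whose norm, for the maximum norms, is at most $\kappa(3/2)^\kappa n^4\le n^5$.

After the modification, the ordinates are $y_0+\mathsf V\xi+\delta(\xi)$, where $\delta$ is affine and $\|\delta\|_\infty\le n^22^{-L}$ on $\mathcal C$. They can be written as $y_0+\mathsf V\,\Xi(\xi)$, with $\Xi(\xi)=\xi+\mathsf V^+\delta(\xi)$. The affine map $\Xi$ moves each point of $\mathcal C$ by at most $n^{-6}$. It is therefore invertible, and

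$$(1-Cn^{-6})\,\mathcal C\subset\Xi(\mathcal C)\subset(1+Cn^{-6})\,\mathcal C .$$

As $\Xi(\xi)$ is uniform on $\Xi(\mathcal C)$, the laws of $\xi$ and $\Xi(\xi)$ differ by $O(n^{-4})$ in total variation. The same is then true of the two vectors of ordinates. So the modification changes each $\mathbf P_\theta$ by $o(1)$, and (12) holds for $\mathcal G(0,q',r)$. ∎

### 4.5. *Proof of theorem 3.2*

The upper bound is theorem 2.1. For the lower bound, let $r$ be the largest degree for which $k\le\log n$. Raising $r$ by one multiplies $k$ by at most $d$, so $k\ge(\log n)/d$. Put $q'=\lfloor Q/k\rfloor$, so that $\mathcal G(0,q',r)\subset\mathcal A(Q)$, and apply theorem 3.1.

If $Q\ge\log n$, then $kq'\ge Q/2$ and $\varepsilon_n\ge Q/(2dn)$, which gives the result. If $Q<\log n$, then $\Psi_n(Q/n)\le Cn^{-\beta/(2\beta+d)}\le C\Psi_n(\varepsilon_n)$, which gives it too. ∎

## SUMMARY

*Minimax estimation of the continuous part of a mixed measure with an unknown algebraic singular part*

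We estimate, at every point, the density of the continuous part of a probability measure on $\mathbb R^d$, $d\ge2$, when this density lies in a known Hölder ball of smoothness $\beta$. If the singular part is any measure on unknown algebraic hypersurfaces with at most $Q$ free coefficients in total, the minimax rate is $n^{-\beta/(2\beta+d)}+\min(1,Q/n)^{\beta/(\beta+d)}$. If it consists of $q$ jumps in general position and of densities on $q'$ polynomial graphs with $k$ coefficients each, $Q$ is replaced by $q/\log n+kq'\min(1,k/\log n)$. This second rate is attained for every $k$. It is proved optimal for $k\le\log n$ and, in the plane, for $k$ up to a small power of $n$. The estimates use neither the number nor the positions of the singular components.
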